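# Asymptotic isoperimetry in product spaces and Gaussian concentration in the $\ell^p$ metric, $0<p<1$

Claude

*Autonomous unpublished manuscript*

**Abstract.** In their work on nonconvex compressive sensing, Chartrand and Staneva raised the problem of finding the concentration function of Gaussian measure on $\mathbb R^n$ for the metric $\|x-y\|_p^p$, $0<p<1$. We solve it asymptotically as $n\to\infty$, for fixed $p$ and for radii that are fixed or tend to infinity. At radius $s\sqrt n$ the limit is the tail of a normal law of variance $2^{3p-2}\Gamma(p+\frac12)/\sqrt\pi$. Up to sets of vanishing measure, the extremal sets at this scale are $\{\sum_i\pm\operatorname{sgn}(x_i)|x_i|^p\le0\}$.

The proof rests on a general theorem. In powers of any Polish metric probability space with finite second moment, under the sum metric, sublevel sets of additive functions are asymptotically isoperimetric at radii of order $\sqrt n$, and are essentially the only such sets. Under a Cheeger-type condition on the factor, the same holds at a fixed radius. This gives an asymptotically sharp version of Harper's vertex-isoperimetric theorem, for sets of fixed density, in the powers of every finite connected graph.

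AMS classification scheme numbers: 60E15, 60F05, 05D05, 94A12

## 1. Introduction

Compressive sensing recovers a sparse signal from a small number of linear measurements. Chartrand and Staneva [1] proved that when recovery is by $\ell^p$ minimization, $0<p<1$, on the order of $K+pK\log(N/K)$ Gaussian measurements suffice for all $K$-sparse signals in $\mathbb R^N$. Their probabilistic input is a deviation inequality for $\|\cdot\|_p^p$ under the standard Gaussian measure $\gamma^n$.

For $p=1$, such inequalities come from concentration of measure [2, 3]. For $p<1$, the natural metric is
$$d_n(x,y)=\|x-y\|_p^p=\sum_{i=1}^n|x_i-y_i|^p, \tag{1}$$
and one would need the *concentration function*
$$\alpha_n(t)=\sup\{1-\gamma^n(A_t):\gamma^n(A)\ge\tfrac12\},\qquad A_t=\{y:d_n(y,A)<t\}. \tag{2}$$
The underlying isoperimetric problem is singled out in [1, section 3] and left open.

Write $\Phi$ and $\varphi$ for the standard normal distribution function and density. When $p=1$, the Gaussian isoperimetric inequality [4, 5] shows that the half-space $\{\sum x_i\le0\}$ is extremal, so $\alpha_n(t)=1-\Phi(t/\sqrt n)$. When $p<1$, the balls are not convex, and comparison with Euclidean distance gives concentration only once $t$ is of order $n^{1-p/2}$.

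The same question can be asked in any product space with the sum metric. It has been solved for special factors, exactly for the discrete cube [6] and for grids [7], and asymptotically for Hamming graphs [8]. For general graphs, the vertex boundary is known up to constant factors [9, 10]. For $t\gg\sqrt n$, Alon, Boppana and Spencer [11] found the asymptotics of the *logarithm* of the concentration function for every finite factor. Yu [12] obtained exact exponents for Polish factors at $t$ proportional to $n$. These results leave out the range $t=O(\sqrt n)$, which is where the concentration function falls from $\frac12$ to $0$.

In this paper we find sharp asymptotics in that range for general factors (section 2), together with the shape of the extremal sets (section 3). The answer is given by an extremal problem on a single factor. In section 4 we solve that problem for (1) at the scale $\sqrt n$, and obtain
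$$\lim_{n\to\infty}\alpha_n(s\sqrt n)=1-\Phi(s/\sigma_p),\qquad \sigma_p^2=\frac{2^{3p-2}\,\Gamma(p+\frac12)}{\sqrt\pi}. \tag{3}$$

## 2. Isoperimetric functions of product spaces

Let $(X,d)$ be a complete separable metric space with more than one point. Let $\mu$ be a Borel probability measure of full support with $\iint d^2\,d\mu\,d\mu<\infty$. Give $X^n$ the measure $\mu^n$ and the metric $d_n(x,y)=\sum_i d(x_i,y_i)$, and let $Z$ have law $\mu^n$. With $A_t$ the open $t$-neighborhood of a Borel set $A$, the *isoperimetric function* is
$$R_n(a,t)=\inf\{\mu^n(A_t):\mu^n(A)\ge a\},$$
and $\alpha_n(t)=1-R_n(\frac12,t)$. We use the Gaussian profiles
$$I(a)=\varphi(\Phi^{-1}(a)),\qquad H_s(a)=\Phi(\Phi^{-1}(a)+s),$$
extended continuously to $[0,1]$. Recall that $I''=-1/I$.

Let $\mathcal L$ be the set of 1-Lipschitz functions on $X$ of mean zero. They are dominated by $D(x)=\int d(x,y)\,d\mu(y)$, which is in $L^2(\mu)$. By the Arzelà–Ascoli theorem, $\mathcal L$ is compact in $L^2(\mu)$. The *spread constant* of [11] is
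$$\sigma^2=\max_{f\in\mathcal L}\operatorname{Var}f>0.$$

**Theorem 2.1 (Alon–Boppana–Spencer [11]).** *Let $X$ be finite, with the uniform measure. If $t_n/\sqrt n\to\infty$ and $t_n/n\to0$, then $-\log\alpha_n(t_n)\sim t_n^2/(2\sigma^2n)$.*

Our first result is the central limit theorem corresponding to this moderate deviation estimate.

**Theorem 2.2.** *If $t_n/(\sigma\sqrt n)\to s\in(0,\infty)$, then $R_n(a,t_n)\to H_s(a)$, uniformly in $a\in[0,1]$.*

At a fixed radius some connectivity is needed, since otherwise a set can equal its own neighborhood. We say that the *Cheeger condition* holds at radius $t$ if for some $c>0$,
$$\mu(E_t\setminus E)\ge c\min\{\mu(E),1-\mu(E)\}\quad\text{for all Borel }E\subset X. \tag{4}$$
Call $f:X\to\mathbb R$ *$t$-admissible* if, for all finite families of points,
$$\sum_j d(x_j,y_j)<t\quad\Longrightarrow\quad\sum_j|f(x_j)-f(y_j)|\le1. \tag{5}$$
Let $V(t)$ be the supremum of $\operatorname{Var}f$ over such $f$. Since $f/t$ is admissible for $f\in\mathcal L$, we have $V(t)\ge\sigma^2/t^2$.

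**Theorem 2.3.** *Suppose the Cheeger condition holds at radius $t_0$, and let $0<a<1$. For every fixed $t\ge t_0$, $V(t)$ is finite and*
$$R_n(a,t)-a\sim\frac{I(a)}{\sqrt{nV(t)}}. \tag{6}$$
*Moreover, $t^2V(t)\to\sigma^2$ as $t\to\infty$. If $t_n\to\infty$ and $t_n=o(\sqrt n)$, then $R_n(a,t_n)-a\sim I(a)t_n/(\sigma\sqrt n)$.*

For a finite connected graph with the path metric, (4) holds at $t=2$, and the 2-admissible functions are exactly the 1-Lipschitz ones. This gives the following.

**Corollary 2.4.** *Let $G$ be a finite connected graph with at least two vertices, let $\sigma^2$ be its spread constant, and let $0<a<1$. Among sets containing at least a fraction $a$ of the vertices of the Cartesian power $G^n$, the smallest possible fraction of vertices in or adjacent to the set is*
$$a+(1+o(1))\frac{I(a)}{\sigma\sqrt n}.$$

The upper bounds come from sublevel sets of additive functions. For the lower bounds we reveal the coordinates one at a time, and:

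(a) show that a martingale whose speed is bounded by a second martingale satisfies a Gaussian isoperimetric inequality;

(b) verify this speed bound for a smoothed distance function, which gives theorem 2.2;

(c) verify it for the indicator of the set, with the coordinates in random order, which gives theorem 2.3.

The use of $I''=-1/I$ in (a) descends from Bobkov's proof of Gaussian isoperimetry [13] and its martingale form [14]. Random restrictions combined with first-level estimates were used in [15] to prove isoperimetric inequalities on the cube up to constants. The main task in (c) is to obtain the exact constant for a general factor.

We begin with (a). Write $\mathbb E_k$ for conditional expectation at time $k$, and $\Delta_k=u_{k+1}-u_k$.

**Lemma 2.5.** *Fix $w\ge0$. For each $n$, let $u_k\in[0,1]$ and $b_k\ge0$, $0\le k\le n$, be martingales for a common filtration, with $u_0,b_0$ deterministic and $I(u_n)\le wb_n$. Suppose that for all $L,\zeta>0$ there are numbers $\epsilon_{n,k}\ge0$ with $\sum_k\epsilon_{n,k}\to0$ such that, on the event $b_k\le L$,*
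$$\mathbb E_k\Delta_k^2\le b_k^2/n+\epsilon_{n,k},\qquad \mathbb E_k\big[\Delta_k^2\mathbf 1_{|\Delta_k|>\zeta}\big]\le\epsilon_{n,k}. \tag{7}$$
*Then $b_0\ge I(u_0)/\sqrt{1+w^2}-o(1)$.*

*Proof.* Fix $\eta\in(0,\frac12)$ and $\zeta\in(0,1)$. Choose $K\in C^3[0,1]$ equal to $I-I(\eta)$ on $[\eta,1-\eta]$ and nonpositive elsewhere. Put
$$s_k=1+w^2+\eta-k/n,\qquad J_k=K(u_k)/\sqrt{s_k}.$$
Let $T$ be the first $k$ with $b_k\ge J_k$. The terminal condition gives $T\le n$.

For $k<T$ we have $0\le b_k<J_k$. Hence $u_k\in(\eta,1-\eta)$ and $b_k\le L:=\eta^{-1/2}$. By (7), $\mathbb E_k|\Delta_k|^3\le\zeta L^2/n+2\epsilon_{n,k}$. Taylor's formula now gives
$$\mathbb E_kK(u_{k+1})\ge K(u_k)-\frac{b_k^2}{2nI(u_k)}-C_\eta(\zeta/n+\epsilon_{n,k}).$$
Since $b_k^2\le K(u_k)I(u_k)/s_k$, the first two terms on the right total at least
$$K(u_k)\Big(1-\frac1{2ns_k}\Big)\ge K(u_k)\sqrt{s_{k+1}/s_k}.$$
Thus $\mathbb E_kJ_{k+1}\ge J_k-C'_\eta(\zeta/n+\epsilon_{n,k})$ for $k<T$. By optional stopping,
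$$b_0=\mathbb Eb_T\ge\mathbb EJ_T\ge J_0-C'_\eta(\zeta+o(1)).$$
Also $b_0\ge0$, and $\max\{K,0\}\ge I-I(\eta)$ on $[0,1]$. Let $n\to\infty$, then $\zeta\to0$, then $\eta\to0$. $\square$

Step (b) uses the following linearization.

**Lemma 2.6.** *Let $\chi:\mathbb R\to[0,1]$ have bounded first and second derivatives, and let $F:X^m\to\mathbb R$ be $n^{-1/2}$-Lipschitz. For $i\le m$ set*
$$\psi(x)=\sqrt n\,\big(\mathbb E[\chi(F)\mid Z_i=x]-\mathbb E\chi(F)\big).$$
*Then $|\psi|\le\|\chi'\|_\infty D$, and $\|\psi-\mathbb E|\chi'(F)|\cdot f\|_2\le\epsilon_n$ for some $f\in\mathcal L$. Here $\epsilon_n\to0$ depends only on $(X,d,\mu)$ and the two derivative bounds.*

*Proof.* Let $Z^x$ be $Z$ with its $i$th coordinate replaced by $x$. Then $\psi(x)=\sqrt n\,\mathbb E[\chi(F(Z^x))-\chi(F(Z))]$, which gives the first bound. The function
$$\tilde\psi(x)=\sqrt n\,\mathbb E\big[\chi'(F(Z))\,(F(Z^x)-F(Z))\big]$$
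is Lipschitz with constant $\mathbb E|\chi'(F)|$, and
$$|\psi(x)-\tilde\psi(x)|\le C\,\mathbb E\min\{d(x,Z_i),\,d(x,Z_i)^2/\sqrt n\}.$$
The right side tends to zero in $L^2(\mu)$ by dominated convergence. As $\psi$ has mean zero, centering $\tilde\psi$ does not increase its distance from $\psi$. $\square$

*Proof of theorem 2.2.* Rescale $d$ so that $\sigma=1$. Since $R_n$ is monotone in $a$ and $H_s$ is continuous, it suffices to treat a fixed $a\in(0,1)$.

For the upper bound, take $f\in\mathcal L$ of variance one. Let $A=\{\sum f(x_i)\le q_n\}$, where $q_n$ is the least number for which $\mu^n(A)\ge a$. Then $A_{t_n}\subset\{\sum f(x_i)\le q_n+t_n\}$, and the measure of this set tends to $H_s(a)$ by the central limit theorem.

For the lower bound, take any sets $A\subset X^n$ with $\mu^n(A)\ge a$, and let $F=d_n(\cdot,A)/\sqrt n$. Fix a small $w>0$. For $r\in\mathbb R$ put $\chi(y)=\Phi((r-y)/w)$ and
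$$u_k=\mathbb E[\chi(F)\mid Z_1,\dots,Z_k],\qquad b_k=\mathbb E[\,|\chi'(F)|\mid Z_1,\dots,Z_k].$$
Then $I(u_n)=wb_n$. Lemma 2.6, applied with the first $k$ coordinates frozen, gives
$$\mathbb E_k\Delta_k^2\le(b_k+\epsilon_n)^2/n,\qquad|\Delta_k|\le C\,D(Z_{k+1})/\sqrt n.$$
Hence (7) holds.

Now $u_0=G_n(r)$ and $b_0=G_n'(r)$, where $G_n$ is the distribution function of $F+w\xi$ and $\xi$ is an independent standard normal variable. Lemma 2.5 applies along any sequence of values of $r$, so
$$G_n'\ge I(G_n)/\sqrt{1+w^2}-o(1)\quad\text{uniformly on }\mathbb R.$$
Thus $(\Phi^{-1}\circ G_n)'\ge(1+w^2)^{-1/2}-o(1)$ while $G_n$ stays in a fixed compact subinterval of $(0,1)$. We also have
$$G_n(\sqrt w)\ge a\,\Phi(w^{-1/2}),\qquad G_n(t_n/\sqrt n-\sqrt w)\le\mu^n(A_{t_n})+\Phi(-w^{-1/2}).$$
Integrate between these two points, let $n\to\infty$, and then let $w\to0$. The result is $\liminf\mu^n(A_{t_n})\ge H_s(a)$. $\square$

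A neighborhood of fixed radius is too thin for this smoothing. For (c) we first record a consequence of the Cheeger condition.

**Lemma 2.7.** *Assume (4). Let $f$ have median zero, let $0\le g\in L^2(\mu)$, and suppose that $f(x)-f(y)\le g(y)$ whenever $d(x,y)<t$. Then for every $K\ge0$,*
$$\|(|f|-K)_+\|_2\le C\,\|g\mathbf 1_{|f|+g>K}\|_2, \tag{8}$$
*where $C$ depends only on $c$. In particular, $\operatorname{Var}f\le C^2\|g\|_2^2$.*

*Proof.* Truncation preserves the hypotheses, so we may take $f$ bounded. Put $\bar g=g\mathbf 1_{|f|+g>K}$, and let $s\ge0$.

For $h=(f-K)_+$, the set $E=\{h>s\}$ has measure at most $\frac12$, and $E_t\setminus E\subset\{h\le s<h+\bar g\}$. Integrating (4) against $2s\,ds$ gives $c\|h\|_2^2\le\int(2h\bar g+\bar g^2)\,d\mu$.

For $h=(-f-K)_+$, the set $E=\{h\le s\}$ has measure at least $\frac12$, and $E_t\setminus E\subset\{h-\bar g\le s<h\}$. The same integration gives $c\|h\|_2^2\le2\int h\bar g\,d\mu$.

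In both cases the Cauchy–Schwarz inequality bounds $\|h\|_2$ by a multiple of $\|\bar g\|_2$. $\square$

Taking $g=1$ shows that $V(t)<\infty$, and that centered admissible functions have uniformly integrable squares. Repeating one pair in (5) shows that they are equicontinuous. They therefore form a compact subset of $L^2(\mu)$. We call those of variance $V(t)$ *$t$-optimal*.

We will use the Hoeffding decomposition [16, chapter 8]. Every $h\in L^2(\mu^m)$ is an orthogonal sum $\sum_{S\subset\{1,\dots,m\}}h_S$, with $\mathbb E[h\mid Z_T]=\sum_{S\subset T}h_S$.

**Lemma 2.8.** *Assume (4). For Borel sets $A,B\subset X^m$ with $A_t\subset B$, put*
$$\delta=\mu^m(B\setminus A),\qquad f_i(x)=\mathbb P(A\mid Z_i=x)-\mathbb P(A),\qquad W=\sum_i\|f_i\|_2^2.$$
*Then $W\le C(m\delta^2+\delta)$. Along any sequence of such pairs with $m\to\infty$ and $\sqrt m\,\delta\to b<\infty$, the following hold.*

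*(i) The variables $mf_i(Z_i)^2$, with $i$ uniformly random, are uniformly integrable.*

*(ii) $\limsup W\le b^2V(t)$.*

*(iii) If $b>0$ and $W\to b^2V(t)$, there are $t$-optimal $h_i$ with $\sum_i\|f_i-bh_i/\sqrt m\|_2^2\to0$.*

*Proof.* All conditional probabilities are measures of sections, so they are defined at every point. Let $g_i(x)=\mathbb P(B\setminus A\mid Z_i=x)$. If $d(x,y)<t$, the section of $A$ at $x$ lies in the section of $B$ at $y$. Thus $f_i(x)-f_i(y)\le g_i(y)$. Each $g_i$ has mean $\delta$, and $\sum_i\operatorname{Var}g_i\le\delta$ by orthogonality. Lemma 2.7 gives the first bound on $W$.

The same facts show that, for random $i$, $\sqrt m\,g_i(Z_i)\to b$ in $L^2$. By (8), the squares of $\sqrt m\,(f_i(Z_i)-\operatorname{med}f_i)$ are uniformly integrable. Since $|\operatorname{med}f_i|\le\sqrt2\|f_i\|_2\le C\|g_i\|_2$, (i) follows.

For (ii), let $\nu_i$ be the law of $(Z_i,\sqrt mf_i(Z_i))$. The probability measures on $X\times[-\infty,\infty]$ with first marginal $\mu$ form a compact metrizable space. Passing to a subsequence, we may assume that $Q_m=\frac1m\sum_i\delta_{\nu_i}$ converges weakly to some $Q$. By (i), $Q$-almost every $\nu$ is carried by $X\times\mathbb R$.

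Fix such a $\nu$ in the support of $Q$. We claim that any points $(x_j,s_j),(y_j,s_j')$, $1\le j\le r$, of $\operatorname{supp}\nu\cap(X\times\mathbb R)$ satisfy
$$\sum_jd(x_j,y_j)<t\quad\Longrightarrow\quad\sum_j(s_j-s_j')\le b. \tag{9}$$

For a tuple $\mathbf i=(i_1,\dots,i_r)$ of distinct indices and $x\in X^r$, define
$$e_{\mathbf i}(x)=\sqrt m\,\Big|\mathbb P(A\mid Z_{\mathbf i}=x)-\mathbb P(A)-\sum_jf_{i_j}(x_j)\Big|+\sqrt m\,\big|\mathbb P(B\setminus A\mid Z_{\mathbf i}=x)-\delta\big|.$$
A random tuple contains a given set $S$ with probability at most $(r/m)^{|S|}$. The first term involves only Hoeffding components of $\mathbf 1_A$ with $|S|\ge2$. The second involves only components of $\mathbf 1_{B\setminus A}$ with $|S|\ge1$. Averaging over tuples therefore gives
$$\mathbb E_{\mathbf i}\|e_{\mathbf i}\|_2^2\le2(r^2/m+r\delta)\to0. \tag{10}$$
Comparing sections as before, whenever $d_r(x,y)<t$ we have
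$$\sqrt m\sum_j\big(f_{i_j}(x_j)-f_{i_j}(y_j)\big)\le\sqrt m\,\delta+e_{\mathbf i}(x)+e_{\mathbf i}(y). \tag{11}$$

Suppose (9) fails. Then for some $\epsilon>0$, the $2r$ points have open neighborhoods $O_j,O_j'$ throughout which $\sum d(x_j,y_j)<t$ and $\sum(s_j-s_j')>b+3\epsilon$. Choose $\eta>0$ smaller than the $\nu$-measure of each neighborhood. The measures giving all of them mass greater than $\eta$ form an open set containing $\nu$. For large $m$, the proportion of indices $i$ with $\nu_i$ in this set is therefore bounded below by a positive constant.

For a tuple of such indices, consider the product set
$$P=\prod_j\{x:(x,\sqrt mf_{i_j}(x))\in O_j\},$$
and define $P'$ in the same way from the $O_j'$. Both have measure at least $\eta^r$. By (11), for large $m$ we have $e_{\mathbf i}(x)+e_{\mathbf i}(y)>2\epsilon$ for all $x\in P$ and $y\in P'$. Hence $e_{\mathbf i}>\epsilon$ on all of $P$ or on all of $P'$, and $\|e_{\mathbf i}\|_2^2\ge\epsilon^2\eta^r$. This holds for a proportion of tuples bounded away from zero, contradicting (10). So (9) is proved.

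Repeating one pair many times in (9) shows that $\operatorname{supp}\nu\cap(X\times\mathbb R)$ is the graph of a uniformly continuous function $f_\nu$. Its domain is dense, because $\mu$ has full support. Its continuous extension to $X$ still satisfies (9), so $\operatorname{Var}f_\nu\le b^2V(t)$. By (i),
$$W=\frac12\int\!\!\iint(s-s')^2\,d\nu\,d\nu\,dQ_m(\nu)\longrightarrow\int\operatorname{Var}f_\nu\,dQ(\nu),$$
which proves (ii).

In case (iii), for $Q$-almost every $\nu$ the function $f_\nu/b$ has variance $V(t)$. It has mean zero by (i), so it is $t$-optimal. The function
$$\nu\mapsto\inf_{h\ t\text{-optimal}}\int\min\{|s-bh(x)|,1\}\,d\nu$$
is upper semicontinuous and vanishes $Q$-almost everywhere, so its $Q_m$-average tends to zero. We can thus choose $h_i$ with $\sqrt mf_i(Z_i)-bh_i(Z_i)\to0$ in probability, for random $i$. Uniform integrability gives convergence in $L^2$. $\square$

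*Proof of theorem 2.3.* Condition (4) at $t_0$ implies it at every $t\ge t_0$. Fix such a $t$ and take any sets $A\subset X^n$. Reveal the coordinates in uniformly random order, and put
$$u_k=\mathbb E_k\mathbf 1_A,\qquad b_k=\sqrt{nV(t)}\;\mathbb E_k\mathbf 1_{A_t\setminus A}.$$
Then $I(u_n)=0$. At time $k$, the sections of $A$ and $A_t$ form a pair as in lemma 2.8, with $m=n-k$ and $\mathbb E_k\Delta_k^2=W/m$.

On the event $b_k\le L$, parts (i) and (ii) of that lemma give (7) with error $\rho_m/m$. Here $\rho_m\to0$ uniformly over the sections, by a subsequence argument. The first bound of the lemma gives (7) with error $C_L(1/n+1/(m\sqrt n))$. Let $\epsilon_{n,k}$ be the smaller of the two errors. Splitting the sum at $m=\theta n$ shows that $\limsup_n\sum_k\epsilon_{n,k}\le C_L\theta$ for every $\theta>0$.

Lemma 2.5 therefore applies with $w=0$. Uniformly over Borel sets $A$, we obtain
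$$\sqrt{nV(t)}\;\mu^n(A_t\setminus A)\ge I(\mu^n(A))-o(1). \tag{12}$$
By continuity of $I$, this gives the lower bound in (6).

For the upper bound, take a $t$-optimal $f$ and an irrational $\theta\in(0,1)$. Set
$$S=\sum_{j\le n/2}\big(f(Z_{2j-1})+\theta f(Z_{2j})\big),\qquad v^2=(1+\theta^2)V(t)/2.$$
The summands are independent, identically distributed and nonlattice, with finite variance. The local limit theorem [17] gives, uniformly in $q$,
$$\sqrt n\,\mathbb P(q\le S\le q+1)=v^{-1}\varphi\big(q/(v\sqrt n)\big)+o(1). \tag{13}$$
Let $q$ be least with $\mathbb P(S\le q)\ge a$, and let $A=\{S\le q\}$. By (5), $A_t\subset\{S\le q+1\}$, so
$$\mu^n(A_t)\le a+\frac{I(a)+o(1)}{v\sqrt n}.$$
Letting $\theta\to1$ completes the proof of (6).

Next let $t\to\infty$, and let $h_t$ be $t$ times a $t$-optimal function. If $0<d=d(x,y)<t$, repeating the pair $\lceil t/d\rceil-1$ times in (5) gives
$$|h_t(x)-h_t(y)|\le\frac{td}{t-d}.$$
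For $t\ge2t_0$ the $h_t$ are thus equicontinuous. Their squares are uniformly integrable by lemma 2.7, applied at radius $t_0$ with $g=2t_0$. They are therefore precompact in $L^2(\mu)$, with all limit points in $\mathcal L$. Hence $t^2V(t)\to\sigma^2$.

Finally, suppose $t_n\to\infty$ and $t_n=o(\sqrt n)$. For the lower bound, fix $t$ and apply (12) successively $\lfloor t_n/t\rfloor$ times. While the measure stays within $\eta$ of $a$, each step adds at least $(I(a)-O(\eta)-o(1))/\sqrt{nV(t)}$. Once it exceeds $a+\eta$, there is nothing to prove. Let $n\to\infty$, $\eta\to0$ and $t\to\infty$, in that order. For the upper bound, form $S$ from an $f\in\mathcal L$ of variance $\sigma^2$, and sum the analogue of (13) over $\lceil t_n\rceil$ consecutive intervals. $\square$

## 3. Extremal sets

We now show that additive functions account for all asymptotically extremal sets.

**Theorem 3.1.** *Let $A=A^{(n)}\subset X^n$ satisfy $\mu^n(A)\to a\in(0,1)$. Suppose one of the following holds.*

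*(i) $t_n/(\sigma\sqrt n)\to s\in(0,\infty)$ and $\mu^n(A_{t_n})\to H_s(a)$. Put $v=\sigma$, and let $\mathcal M$ be the set of $f\in\mathcal L$ of variance $\sigma^2$.*

*(ii) The Cheeger condition holds at $t$, and $\sqrt{nV(t)}\,\mu^n(A_t\setminus A)\to I(a)$. Put $v=\sqrt{V(t)}$, and let $\mathcal M$ be the set of $t$-optimal functions.*

*Then there are $h_{n,i}\in\mathcal M$ such that*
$$\mu^n\Big(A\,\triangle\,\Big\{x:\sum_ih_{n,i}(x_i)\le v\sqrt n\,\Phi^{-1}(a)\Big\}\Big)\to0.$$

*Proof.* Put $z=\Phi^{-1}(a)$, and let $\Pi$ be the orthogonal projection onto the Hoeffding components with $|S|=1$. We first show that
$$\Pi\mathbf 1_A=I(a)S_n+o(1)\ \text{ in }L^2,\qquad\limsup\mathbb ES_n^2\le1, \tag{14}$$
where $S_n$ is a sum of centered functions of the separate coordinates that satisfies Lindeberg's condition. In case (ii), this follows from parts (i) and (ii) of lemma 2.8.

In case (i), normalize $\sigma=1$ and let $F=d_n(\cdot,A)/\sqrt n$. For $0<r<s$, apply theorem 2.2 to both $A$ and $A_{r\sqrt n}$. This gives $\mathbb P(F<r)\to H_r(a)$. Let $\chi$ be smooth and nonincreasing, equal to $1$ on $(-\infty,0]$ and to $0$ on $[w,\infty)$, where $0<w<s$. Then
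$$\limsup\|\chi(F)-\mathbf 1_A\|_2^2\le H_w(a)-a,\qquad\mathbb E|\chi'(F)|\to\int_0^w|\chi'(r)|\,\varphi(z+r)\,dr.$$
As $w\to0$, the right sides tend to $0$ and $I(a)$. Apply lemma 2.6 to each coordinate, and let $w\to0$ sufficiently slowly with $n$. We obtain (14) with $S_n=n^{-1/2}\sum f_{n,i}(Z_i)$ and $f_{n,i}\in\mathcal L$. Lindeberg's condition follows from $|f_{n,i}|\le D$.

Next we show that every limit point $\kappa$ of $\mathbb ES_n^2$ equals one. Let $T$ contain each index independently with probability $\tau$, and put $u=\mathbb P(A\mid T,Z_T)$. The components with $|S|\ge2$ contribute at most $\tau^2$ to the mean square of $u$. By (14), the components with $|S|=1$ have a sum that is asymptotically normal with variance $\tau\kappa I(a)^2$. Along a subsequence, $u$ thus converges in law to a variable $u_\tau\in[0,1]$ of mean $a$ with
$$\|u_\tau-a-\sqrt{\tau\kappa}\,I(a)\,\xi\|_2\le\tau,$$
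where $\xi$ is standard normal. As $\tau\to0$, it follows that
$$\mathbb E(u_\tau-a)^2=\tau\kappa I(a)^2+o(\tau),\qquad\mathbb E|u_\tau-a|^3=o(\tau). \tag{15}$$

A section of a neighborhood contains the neighborhood of the section, and the sections here have dimension $(1-\tau+o(1))n$ with high probability. In case (i), apply theorem 2.2 to the sections. Using (15) and $H_s''(a)=-s\varphi(z+s)/I(a)^2$, we get
$$H_s(a)\ge\mathbb EH_{s/\sqrt{1-\tau}}(u_\tau)=H_s(a)+\tfrac12\tau s\varphi(z+s)(1-\kappa)+o(\tau).$$
In case (ii), applying (12) to the sections gives
$$I(a)\ge\frac{\mathbb EI(u_\tau)}{\sqrt{1-\tau}}=I(a)+\tfrac12\tau I(a)(1-\kappa)+o(\tau).$$
In both cases $\kappa\ge1$, so $\kappa=1$.

Changing $S_n$ by $o(1)$ in $L^2$, we may now write $S_n=-\sum_i h_{n,i}(Z_i)/(v\sqrt n)$ with $h_{n,i}\in\mathcal M=-\mathcal M$. This uses the compactness of $\mathcal L$ in case (i), and lemma 2.8(iii) in case (ii).

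We finish with the usual argument for sets of maximal first-level weight (see [16, chapter 5]). The sum $S_n$ is asymptotically standard normal, and $\mathbb E[\mathbf 1_AS_n]\to I(a)$ by (14). The set $B=\{S_n\ge-z\}$ satisfies $\mu^n(B)\to a$ and $\mathbb E[\mathbf 1_BS_n]\to I(a)$. Hence
$$\mathbb E\big[|S_n+z|\,\mathbf 1_{A\triangle B}\big]=\mathbb E\big[(\mathbf 1_B-\mathbf 1_A)(S_n+z)\big]\to0.$$
Since the normal law has no atoms, $\mu^n(A\triangle B)\to0$. $\square$

## 4. Concentration function of Gaussian measure in the $\ell^p$ metric

From now on $X=\mathbb R$, $\mu=\gamma$ and $d(x,y)=|x-y|^p$, with $0<p<1$ fixed. We write $\xi$ for a standard normal variable. Define
$$\Lambda(\lambda)=\max_{f\in\mathcal L}\log\mathbb Ee^{\lambda f(\xi)},\qquad\Lambda^*(\tau)=\sup_{\lambda}\,(\lambda\tau-\Lambda(\lambda)).$$
The function $\Lambda$ is finite, because $|f(x)|\le|x|^p+1$ on $\mathcal L$.

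**Theorem 4.1.** *Let $\sigma_p$ be as in (3). As $n\to\infty$, the concentration function (2) behaves as follows.*

*(i) For fixed $t>0$,*
$$\tfrac12-\alpha_n(t)\sim(2\pi nV(t))^{-1/2},\qquad\text{where}\quad t^{-2/p}<V(t)\le(t^{-1/p}+1)^2.$$

*(ii) If $t_n\to\infty$ and $t_n=o(\sqrt n)$, then $\frac12-\alpha_n(t_n)\sim t_n/(\sigma_p\sqrt{2\pi n})$.*

*(iii) If $t_n/\sqrt n\to s\in(0,\infty)$, then $\alpha_n(t_n)\to1-\Phi(s/\sigma_p)$. The sets*
$$\Big\{x:\sum_i\varepsilon_i\operatorname{sgn}(x_i)|x_i|^p\le0\Big\},\qquad\varepsilon_i=\pm1, \tag{16}$$
*attain this limit. Any sequence of sets of measure at least $\frac12$ that attains it differs from a sequence of the form (16) by sets of measure $o(1)$.*

*(iv) If $t_n/\sqrt n\to\infty$ and $t_n/n\to\tau\in[0,\infty]$, then*
$$-\log\alpha_n(t_n)\sim\begin{cases}t_n^2/(2\sigma_p^2n),&\tau=0,\\ n\Lambda^*(\tau),&0<\tau<\infty,\\ \frac n2\,(t_n/n)^{2/p},&\tau=\infty.\end{cases}$$

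Apart from the value of $\sigma_p$, part (iv) uses known large deviation arguments (compare [11, 12]), and we include it to complete the picture. The main remaining step is to find the spread constant and its maximizers.

We use the Gaussian isoperimetric inequality on the line [4, 5]:
$$\gamma(E+(-\ell,\ell))\ge H_\ell(\gamma(E)). \tag{17}$$
Suppose equality holds for some $\ell>0$, with $0<\gamma(E)<1$. Applying (17) to the intermediate neighborhoods shows that it holds for all smaller $\ell$. Then $E$ has minimal Gaussian boundary measure, so it is a half-line up to a null set [18].

**Lemma 4.2.** *If $|f(x)-f(y)|\le|x-y|^p$ for all $x,y$, then*
$$\operatorname{Var}f(\xi)\le\tfrac14\,\mathbb E|2\xi|^{2p}=\sigma_p^2.$$
*Among centered functions, equality holds exactly for $\pm f_p$, where $f_p(x)=2^{p-1}\operatorname{sgn}(x)|x|^p$.*

*Proof.* Concavity of $r^p$ shows that $f_p\in\mathcal L$, and its variance is $\sigma_p^2$.

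Let $f\in\mathcal L$ be nonconstant, and let $f^*(x)$ be the $\Phi(x)$-quantile of $f(\xi)$. Then $f^*$ is nondecreasing and has the same law as $f$. Applying (17) to $\{f\le f^*(x)\}$ gives $f^*(x+\ell)\le f^*(x)+\ell^p$. So to prove the inequality we may assume that $f$ is nondecreasing.

We pair points on the two sides of the zero set of $f$, as in the Korneichuk–Stechkin lemma of approximation theory [19]. For $0<m<\mathbb Ef_+$, define $x(m)<y(m)$ by $f(x(m))<0<f(y(m))$ and
$$\int_{-\infty}^{x(m)}(-f)\,d\gamma=m=\int_{y(m)}^\infty f\,d\gamma.$$
The intervals $[x(m),y(m)]$ are nested. Put
$$a(m)=-f(x(m)),\quad b(m)=f(y(m)),\quad\ell(m)=y(m)-x(m),\quad d\kappa=\frac{dm}{a+b}.$$
The maps $x$ and $y$ carry $dm$ to $f_-\,d\gamma$ and $f_+\,d\gamma$. Therefore
$$\operatorname{Var}f=\int(a+b)\,dm=\int(a+b)^2\,d\kappa\le\int\ell^{2p}\,d\kappa. \tag{18}$$
For any centered $h\in L^2(\gamma)$, the Cauchy–Schwarz inequality gives
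$$\int\big(h(y)-h(x)\big)^2d\kappa\le\int\Big(\frac{h(x)^2}a+\frac{h(y)^2}b\Big)dm\le\operatorname{Var}h. \tag{19}$$
The two outer expressions are unchanged by adding a constant to $h$.

Given $L>0$, choose an interval $J$ of length $L$ that contains each $[x(m),y(m)]$ of length at most $L$, and is contained in each one of length at least $L$. This is possible because the intervals are nested. Let $c$ be the center of $J$, and let $\pi_L$ be the nearest-point map onto $[-L/2,L/2]$. Taking $h=\pi_L(\cdot-c)$ in (19) gives
$$\int\min\{\ell,L\}^2\,d\kappa\le v(c):=\operatorname{Var}\pi_L(\xi-c).$$

The even function $v$ has its only maximum at $0$. Indeed, with $Y=\xi-c$,
$$v'(c)=-2\operatorname{Cov}\big(\pi_L(Y),\mathbf 1_{|Y|<L/2}\big),\qquad\mathbb E\big[\pi_L(Y)\,\big|\,|Y|=r\big]=-\min\{r,L/2\}\tanh(cr).$$
For $c>0$ the conditional mean is strictly decreasing in $r$, and the indicator is nonincreasing in $r$. The covariance is thus positive. Consequently
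$$\int\min\{\ell,L\}^2\,d\kappa\le v(0)=\tfrac14\,\mathbb E\min\{2|\xi|,L\}^2. \tag{20}$$
Now integrate (20) using the identity
$$r^{2p}=2p(1-p)\int_0^\infty\min\{r,L\}^2L^{2p-3}\,dL.$$
Together with (18), this proves the inequality.

Suppose $f$ is a maximizer, and apply the argument to $f^*$. Equality holds in (20) for almost every $L$, and by continuity for every $L$. Taking $L=\ell(m)$ shows that $x(m)=-y(m)$ for every $m$, so $f^*$ is odd. An odd member of $\mathcal L$ is bounded in absolute value by $|f_p|$, and equality of variances forces $f^*=f_p$.

It follows that for $r>0$ the sets $\{f\le-f_p(r)\}$ and $\{f\ge f_p(r)\}$ both have measure $\Phi(-r)$. Since $2f_p(r)=(2r)^p$, their Euclidean distance is at least $2r$. Both therefore give equality in (17), and are opposite half-lines up to null sets. These sets are nested as $r$ varies, so their orientation does not change. By continuity, $f=\pm f_p$. $\square$

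*Proof of theorem 4.1.* Put $\ell=t^{1/p}$. The function $H_\ell(a)-a$ is concave on $[0,1]$ and positive in the interior. Hence (17) gives the Cheeger condition at every radius. Parts (ii) and (iii), and the asymptotic formula in (i), follow from theorems 2.2, 2.3 and 3.1 with lemma 4.2. The sets (16) are coordinate reflections of the set used for the upper bound in theorem 2.2.

An admissible $f$ satisfies $|f(x)-f(y)|\le|x-y|/\ell+1$. Writing the variance as half the mean square difference of two independent copies gives $V(t)\le(1/\ell+1)^2$.

For the strict lower bound, let
$$f_\pm(x)=x/\ell\pm\epsilon\sin(2\pi x/\ell),\qquad\epsilon=(1-p)/8.$$
If $|x-y|=r\ell$ with $r<1$, then
$$|f_\pm(x)-f_\pm(y)|\le r+2\epsilon\sin\pi r\le r+(1-p)r(1-r)\le r^p=d(x,y)/t.$$
Both functions are thus admissible, and the average of their variances exceeds $\ell^{-2}$.

For (iv), let $\gamma^n(A)\ge\frac12$ and $F=d_n(\cdot,A)$. Given the preceding coordinates, each martingale difference of $F$ belongs to $\mathcal L$. Hence
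$$\operatorname{Var}F\le n\sigma_p^2,\qquad\mathbb Ee^{\lambda(F-\mathbb EF)}\le e^{n\Lambda(\lambda)}.$$
Since $F\ge0$ vanishes with probability at least $\frac12$, we have $\mathbb EF\le\sigma_p\sqrt n$. So for $\lambda\ge0$,
$$\alpha_n(t)\le\exp\big(n\Lambda(\lambda)-\lambda(t-\sigma_p\sqrt n)\big). \tag{21}$$
In the other direction, let $S=\sum f_i(Z_i)$ with $f_i\in\mathcal L$. By Cantelli's inequality, $\{S\le\sigma_p\sqrt n\}$ has measure at least $\frac12$. Therefore
$$\alpha_n(t)\ge\mathbb P(S\ge t+\sigma_p\sqrt n). \tag{22}$$

Suppose $\tau=0$. Taylor expansion, uniform over $\mathcal L$, gives $\Lambda(\lambda)\sim\sigma_p^2\lambda^2/2$ at zero. Use (21) with $\lambda=t_n/(n\sigma_p^2)$. The matching bound is (22) with $f_i=f_p$, by the moderate deviation theorem [20, section 3.7].

Suppose $0<\tau<\infty$. As $\Lambda$ is convex and superlinear with $\Lambda'(0)=0$, the number $\tau$ is a subgradient at some $\lambda>0$. This $\lambda$ gives the required upper bound in (21). By compactness of $\mathcal L$, the two one-sided derivatives of $\Lambda$ at $\lambda$ are the derivatives of $\log\mathbb Ee^{\lambda f}$ and $\log\mathbb Ee^{\lambda h}$, for two functions $f,h$ attaining the maximum. Write $\tau$ as their convex combination with weights $\theta$ and $1-\theta$. Use $f$ on $\lfloor\theta n\rfloor$ coordinates and $h$ on the others. Cramér's theorem [20], applied to each group, bounds the right side of (22) below by
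$$\exp\big(-n(\lambda\tau-\Lambda(\lambda))-o(n)\big)=e^{-n\Lambda^*(\tau)-o(n)}.$$

Suppose $\tau=\infty$. Hölder's inequality gives $d_n(x,y)\le n^{1-p/2}\|x-y\|_2^p$, so Euclidean isoperimetry gives $\alpha_n(t)\le\exp(-\frac n2(t/n)^{2/p})$. Conversely, $A=\{\|x\|_p^p\le2n\}$ has measure at least $\frac12$. A point whose coordinates all exceed $(t/n+2)^{1/p}$ lies outside $A_t$, and the measure of these points has the matching exponent. $\square$

Half-spaces are not asymptotically extremal at any fixed radius. Enlarging a half-space with unit normal $\theta$ moves its boundary by $t^{1/p}\|\theta\|_\infty\ge t^{1/p}/\sqrt n$. By the strict inequality in (i), this adds more measure than necessary, by a factor bounded away from one.

Theorem 4.1 also shows what concentration of measure could have contributed to [1]. At deviation $s\sqrt n$, lemma 3.2 of that paper bounds the tails of $\|\cdot\|_p^p$ by $2e^{-cs^2/p}$. The factor $1/p$ is what produces the coefficient $p$ of $K\log(N/K)$. By contrast, $\sigma_p^2\to\frac14$ as $p\to0$, so the limit in (3) tends to $1-\Phi(2s)>0$. No inequality valid for all 1-Lipschitz functions of the metric (1) can contain that factor.

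## 5. Conclusions

In high powers of a metric probability space with finite second moment, the isoperimetric problem at radii of order $\sqrt n$ reduces to maximizing a variance on one factor. Under a Cheeger condition, the same is true at fixed radii. In both cases the profile is Gaussian, and the extremal sets are close to sublevel sets of additive functions. For Gaussian measure with the metric $\|x-y\|_p^p$, the maximizer at the scale $\sqrt n$ is a signed $p$th power, which gives (3) and the extremal sets (16).

These results are asymptotic. We have not found extremal sets in a fixed dimension or rates of convergence, and we have not treated radii tending to zero. The functions $V$ and $\Lambda$, which govern fixed and linearly growing radii, are given by one-dimensional variational problems that we have not solved in closed form.

## References

[1] Chartrand R and Staneva V 2008 Restricted isometry properties and nonconvex compressive sensing *Inverse Problems* **24** 035020

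[2] Donoho D L 2006 For most large underdetermined systems of linear equations the minimal $\ell_1$-norm solution is also the sparsest solution *Comm. Pure Appl. Math.* **59** 797–829

[3] Ledoux M 2001 *The concentration of measure phenomenon* (Providence, RI: American Mathematical Society)

[4] Borell C 1975 The Brunn–Minkowski inequality in Gauss space *Invent. Math.* **30** 207–216

[5] Sudakov V N and Tsirelson B S 1974 Extremal properties of half-spaces for spherically invariant measures *Zap. Nauchn. Sem. LOMI* **41** 14–24

[6] Harper L H 1966 Optimal numberings and isoperimetric problems on graphs *J. Combin. Theory* **1** 385–393

[7] Bollobás B and Leader I 1991 Compressions and isoperimetric inequalities *J. Combin. Theory Ser. A* **56** 47–62

[8] Harper L H 1999 On an isoperimetric problem for Hamming graphs *Discrete Appl. Math.* **95** 285–309

[9] Bobkov S, Houdré C and Tetali P 2000 $\lambda_\infty$, vertex isoperimetry and concentration *Combinatorica* **20** 153–172

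[10] Houdré C and Tetali P 2004 Isoperimetric invariants for product Markov chains and graph products *Combinatorica* **24** 359–388

[11] Alon N, Boppana R and Spencer J 1998 An asymptotic isoperimetric inequality *Geom. Funct. Anal.* **8** 411–436

[12] Yu L 2024 Exact exponents for concentration and isoperimetry in product Polish spaces *IEEE Trans. Inf. Theory* **70**

[13] Bobkov S G 1997 An isoperimetric inequality on the discrete cube, and an elementary proof of the isoperimetric inequality in Gauss space *Ann. Probab.* **25** 206–214

[14] Barthe F and Maurey B 2000 Some remarks on isoperimetry of Gaussian type *Ann. Inst. H. Poincaré Probab. Statist.* **36** 419–434

[15] Eldan R, Kindler G, Lifshitz N and Minzer D 2022 Isoperimetric inequalities made simpler *Preprint* arXiv:2204.06686

[16] O'Donnell R 2014 *Analysis of Boolean functions* (Cambridge: Cambridge University Press)

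[17] Stone C 1965 A local limit theorem for nonlattice multi-dimensional distribution functions *Ann. Math. Statist.* **36** 546–551

[18] Carlen E A and Kerce C 2001 On the cases of equality in Bobkov's inequality and Gaussian rearrangement *Calc. Var. Partial Differential Equations* **13** 1–18

[19] Korneichuk N 1991 *Exact constants in approximation theory* (Cambridge: Cambridge University Press)

[20] Dembo A and Zeitouni O 1998 *Large deviations techniques and applications* 2nd ed (New York: Springer-Verlag)
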